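# Long-time convergence of regional resampling on reducible state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional resampling is a sequential Monte Carlo method for simulating limiting conditional distributions of reducible Markov processes. Griffin, Jenkins, Roberts and Spencer proved that its normalized weights converge in law for a two-state death process, under restrictions on the rates and particle numbers. We prove convergence of the same scheme for every finite absorbing process and every allocation of at least two particles per state, and we identify the limit. For general regions on a countable state space, we give conditions under which the mean square error is $O(1/N)$ uniformly in time, even when the conditioned process converges only at rate $1/t$. On a finite state space we determine exactly which processes admit such a bound for all allocations. For the other processes the sampler can converge to a wrong limit, however many particles are used.

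*Keywords:* quasi-stationary distributions; limiting conditional distributions; resampling methods; sequential Monte Carlo; products of random matrices

*Mathematics Subject Classification:* Primary 60J27; Secondary 65C35, 60B20

## 1. Introduction

An absorbing Markov process conditioned on survival often settles to a limiting conditional distribution (LCD). On a reducible state space this limit is hard to simulate, because a particle system can lose a communicating class for good. Griffin, Jenkins, Roberts and Spencer [11] introduced *regional resampling* to prevent this. It keeps a prescribed number of particles in each region of the state space and lets the weights of the regions vary.

In this paper we ask whether the resulting sampler converges as time increases, and whether it stays close to the conditioned process.

### 1.1. Quasi-stationary and limiting conditional distributions

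Let $X$ be a non-explosive Markov process on a countable set $S\cup\{0\}$ which is absorbed at $0$ with probability one. Its jump rates are $q(x,y)$, with $q(x,x)=0$ and $q(x)=\sum_yq(x,y)<\infty$. Sums over destinations $y$ include $0$, and all functions vanish at $0$. Put
$$Qf(x)=\sum_yq(x,y)(f(y)-f(x)),\qquad P_tf(x)=\mathbb E_xf(X(t)).$$
Measures on $S$ are row vectors, $e_x$ is the unit mass at $x$, and $e_0=0$. We write $|v|=\sum_x|v(x)|$ and $[v]=v/|v|$. The letters $K$ and $c$ denote positive constants which may change from line to line.

**Definition 1.1.** For an initial distribution $\nu$, the conditioned law is $\pi_t=[\nu P_t]$. If it converges to a probability distribution, the limit is the *$\nu$-LCD*. If $\pi_t=\nu$ for all $t$, then $\nu$ is a *quasi-stationary distribution* (QSD).

**Definition 1.2.** For communicating classes, $C\preceq D$ means that $D$ is accessible from $C$, and $C\prec D$ means that in addition $C\ne D$. A member of a family of classes is *terminal* if no other member is accessible from it.

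The LCDs of reducible processes are described in [6, 18]. Time-uniform error bounds for particle systems with a single region are known under exponential stability assumptions; see Rousset [16], Champagnat and Villemonais [5], and Cloez and Corujo [7]. Del Moral, Gerber and Jasra [8] recently obtained the rate $N^{-1/2}$ on non-compact spaces, for kernels with a positive density. For reducible finite processes, Benaïm, Berah and Germain [3] determine which QSD a reinforced single-particle algorithm selects, when the relevant Perron values are distinct.

Regional resampling is a form of the weighted ensemble method of Huber and Kim [13]. The ergodic theorem for that method [2] concerns processes without killing, where the total weight is conserved. These results do not cover the normalized weights of a killed system with several regions.

### 1.2. Motivating example: two-state death process

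Let $q(2,1)=\delta$ and $q(1,0)=1$. Keep $N_i$ particles at state $i$ and resample after every event. Theorem 4.1 of [11] states that the normalized weight of state 1 converges in a Wasserstein distance if
$$0<\delta<1,\qquad N_1\ge2,\qquad N_2\ge\max\{5,(1-\delta)^{-1}\}.\tag{1.1}$$
The extension to other processes is suggested there without proof, and the closeness of the limit to the LCD is examined by simulation. We know of no later convergence theorem for this sampler.

Section 2 defines the samplers. Section 3 extends the theorem of [11] to all finite processes and all $N_i\ge2$ (Theorem 3.1). Section 4 bounds the error and bias uniformly in time, for general regions and countable $S$ (Theorem 4.1). This covers the transient immunity process of [11] for all subcritical parameters. Section 5 gives a necessary and sufficient condition for uniform accuracy on a finite state space (Theorem 5.1), and shows that the order $1/N$ is sharp.

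## 2. Regional resampling

### 2.1. Idea and algorithm

Partition $S$ into finitely many regions $S_1,\dots,S_L$. Let $S(x)$ be the region containing $x$, with $S(0)=\emptyset$.

We consider a Markov system of a bounded number of weighted particles, which move as independent copies of $X$. When a particle jumps from $x$ to some $y\notin S(x)$, the regions $S(x)$ and $S(y)$ are resampled independently of each other. Absorbed particles are discarded. Let $w_t$ be the weighted empirical measure on $S$. The estimator of $\pi_t$ is $W_t=[w_t]$.

Suppose that the jumping particle has weight $a$. Write $w$ for the measure before the jump, $\tilde w=w+a(e_y-e_x)$ for the measure after it, and $w'$ for the measure after resampling.

**Definition 2.1.** The system is a *regional sampler of order $N\ge2$* started from $\nu$ if the following hold.

- **(R1)** $\mathbb Ew'=\tilde w$, and $w'(S_l)=\tilde w(S_l)$ for every $l$.
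- **(R2)** $\operatorname{Var}(w'f)\le\frac{2a}{N}\sum_{z\in S(x)\cup S(y)}w(z)\big(f(z)^2+f(y)^2\big)$ for every $f$.
- **(R3)** Each particle in $S_l$ has weight at most $w_t(S_l)/N$.
- **(R4)** $\mathbb Ew_0=\nu$, $w_0(S_l)=\nu(S_l)$ for every $l$, and $\operatorname{Var}(w_0f)\le N^{-1}\sum_l\nu(S_l)\,\nu(f^2\mathbf 1_{S_l})$.

In (R1) and (R2) the only randomness is that of the resampling.

### 2.2. Example: Refilling and combine-split resampling

Keep $N_l\ge N$ equally weighted particles in each region $S_l$ of positive weight. Initially they are drawn independently from $\nu$ conditioned on $S_l$. When a particle of weight $a$ leaves $S_l$ for $y$, proceed as follows.

1. Replace it in $S_l$ by a copy of a uniformly chosen remaining particle of $S_l$.
2. If $y\in S_k$, move each of the $N_k$ resident particles of $S_k$ to $y$, independently with probability $a/(w(S_k)+a)$. If $S_k$ was empty, place $N_k$ particles at $y$.
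3. In both regions, share the new total weight equally among the particles.

We call this the *refilling sampler*. Conditions (R1), (R3) and (R4) are immediate. Step 1 contributes at most $(a/N_l)\,w(f^2\mathbf 1_{S_l})$ to the variance of $w'f$. Step 2 contributes exactly $(a/N_k)\sum_{z\in S_k}w(z)(f(y)-f(z))^2$. This gives (R2).

If the regions are finite, one may instead use the combine-split step of [11], with at least $N$ particles on each occupied state and $w_0=\nu$. Then $w'=\tilde w$ and all four conditions hold. With single states as regions and $N_i$ particles at state $i$, both samplers reduce to the scheme of Section 1.2.

## 3. Convergence for a fixed number of particles

### 3.1. The limiting distribution

In this section $S$ is finite and each state $i$ is a region with $N_i\ge2$ particles. These have weight zero until the state is first reached. We delete the states that are not accessible from the support of $\nu$. Constants may depend on $(N_i)$.

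Events occur at total rate $\Lambda=\sum_iN_iq(i)$. Let $(G_n)_{n\in\mathbb Z}$ be independent matrices with
$$G_n=I+N_i^{-1}e_i^{\mathsf T}(e_j-e_i)\quad\text{with probability }N_iq(i,j)/\Lambda,$$
and put $A(m,n)=G_{m+1}\cdots G_n$. After $n$ events the normalized weights are $W(n)=[\nu A(0,n)]$. Moreover $W_t=W(n_t)$ for an independent Poisson process $(n_t)$ of rate $\Lambda$.

Let $A_C$ be the diagonal block of $A$ on a class $C$. Its Lyapunov exponent is
$$\lambda_C=\lim_{n\to\infty}n^{-1}\log|e_iA_C(0,n)|,\qquad i\in C.$$
Call $C$ *leading* if $\lambda_C=\lambda^*:=\max_D\lambda_D$. Let $\mathcal T$ be the set of terminal leading classes.

Lemma 3.1 below attaches a constant $\sigma_C>0$ to each class. With independent standard Brownian motions $B_C$, define for each leading class $C$
$$\Theta_C=\max\sum_{r=1}^k\sigma_{C_r}\big(B_{C_r}(s_r)-B_{C_r}(s_{r-1})\big).\tag{3.1}$$
The maximum is over chains of leading classes $C_1\prec\dots\prec C_k=C$ and times $0=s_0\le\dots\le s_k=1$.

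**Theorem 3.1.** *For every finite absorbing process, every $\nu$ and all $N_i\ge2$, the following hold.*

*(a) For $C\in\mathcal T$, the limit $Y_C=\lim_n[e_iA(-n,0)]$ exists almost surely and does not depend on $i\in C$. Its support is exactly the set of states accessible from $C$.*

*(b) Both $W(n)$ and $W_t$ converge in law to the stationary distribution*
$$\sum_{C\in\mathcal T}p_C\operatorname{Law}(Y_C),\qquad p_C=\mathbb P\big[\Theta_C>\Theta_D\text{ for all }D\in\mathcal T\setminus\{C\}\big]>0.$$

*(c) If there is only one leading class, the convergence is exponentially fast in the Wasserstein distance associated with $|\cdot|$.*

The treatment of a single class is standard for products of positive matrices [12]. Brownian functionals in limit theorems for triangular products go back at least to Kalenskiĭ [14], and (3.1) is a last passage functional of the type studied by Glynn and Whitt [9]. Stationary measures of reducible products are studied by Aoun and Sert [1]. Our task is to prove convergence of the direction of the product, including when exponents coincide.

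### 3.2. Proof of convergence

We use two classical results.

- *Birkhoff's contraction theorem* [17, Chapter 3]. On positive vectors let $d_H(x,y)=\max_{i,j}\log(x_iy_j/(x_jy_i))$. A nonnegative matrix with positive diagonal does not increase $d_H$. A strictly positive matrix contracts it by a factor less than one, and maps the nonzero nonnegative vectors into a set of finite diameter.
- *The martingale invariance principle* [4, Section 18]. The partial sums of a bounded, stationary, ergodic sequence of martingale differences in $\mathbb R^k$ converge under diffusive scaling to a Brownian motion. Its covariance is that of one difference.

We say that a statement holds *with overwhelming probability* if it fails with probability at most $Ke^{-cn}$.

Each $G_n$ is substochastic and has diagonal entries at least $1/2$. We can therefore fix a finite sequence of possible values of $G_n$ whose product has a positive $(i,j)$ entry whenever $j$ is accessible from $i$. Call this sequence *the word*. Any product containing the word has the same positivity property.

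**Lemma 3.1.** *For each class $C$ there is a stationary sequence $\eta_C(n)$ of positive probability vectors on $C$, adapted to $(G_n)$, and a process $H_C$ with $H_C(0)=0$ and increments in $[-\log2,0]$, such that*
$$\eta_C(m)A_C(m,n)=e^{H_C(n)-H_C(m)}\eta_C(n)\qquad(m\le n).$$
*They have the following properties.*

*(i) With overwhelming probability, $d_H(xA_C(0,n),\eta_C(n))\le Ke^{-cn}$ for all nonzero $x\ge0$.*

*(ii) $\lambda_C=\mathbb EH_C(1)<0$, and $H_C(n)-\lambda_Cn$ is within a constant of a martingale with bounded increments.*

*(iii) Under diffusive scaling, the processes $H_C(n)-\lambda_Cn$ converge jointly to a Brownian motion $(\tilde B_C)$ with covariance $\sigma_C^2\mathbf 1_{\{C=D\}}-\lambda_C\lambda_D$, where $\sigma_C>0$.*

*Proof.* With overwhelming probability, $n$ consecutive matrices contain at least $cn$ disjoint copies of the word. By Birkhoff's theorem, the nested compact sets $\{[xA_C(m,n)]:x\ge0,\ x\neq0\}$ shrink to a positive vector $\eta_C(n)$ as $m\to-\infty$, and (i) holds. Define $H_C$ by the increments $\log|\eta_C(n-1)A_C(n-1,n)|$.

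The ergodic theorem gives $\lambda_C=\mathbb EH_C(1)$. This is negative because some event removes weight from $C$.

The function $\psi(x)=\mathbb E\log|xA_C(0,1)|$ is Lipschitz on the simplex. By (i), the series
$$\chi(x)=\sum_{n\ge0}\big(\mathbb E\psi([xA_C(0,n)])-\lambda_C\big)$$
converges uniformly. Following Gordin's method, put
$$\zeta_C(n)=H_C(n)-H_C(n-1)+\chi(\eta_C(n))-\chi(\eta_C(n-1)).$$
Its conditional mean given the past is $\lambda_C$, which proves (ii).

The variable $\zeta_C(n)$ vanishes unless the $n$th event starts in $C$. Hence $\zeta_C(n)\zeta_D(n)=0$ for $C\ne D$. The invariance principle now gives (iii), with $\sigma_C^2=\mathbb E\zeta_C(1)^2\ge\lambda_C^2>0$. $\square$

For a class $C$ accessible from $i$, let
$$L_{i,C}(a,b)=\max\sum_{r=1}^k\big(H_{C_r}(a_r)-H_{C_r}(a_{r-1})\big).$$
Here the maximum is over all chains $C_1\prec\dots\prec C_k=C$ with $C_1$ accessible from $i$, and all integers $a=a_0\le\dots\le a_k=b$.

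**Lemma 3.2.** *Let $n\geq2$ and $\log n\le\ell\le n$ be integers. Outside an event of probability $Kne^{-c\ell}$,*
$$\big|\log\big(e_iA(0,n)\mathbf 1_C\big)-L_{i,C}(0,n)\big|\le K\ell$$
*for all $i$ and all $C$ accessible from $i$, provided that $n\ge|S|\ell$.*

*Proof.* Work on the event that every $\ell$ consecutive matrices among $G_{-n},\dots,G_n$ contain the word. Put $\epsilon=1/\max_iN_i$. Each product of $\ell$ such consecutive matrices has $(i,j)$ entry at least $\epsilon^\ell$ whenever $j$ is accessible from $i$. Thus the entries of $\eta_D(m)$ are at least $\epsilon^\ell$ for $0\le m\le n$. It follows that the row sums of $A_D(m,m')$ are at most $\epsilon^{-\ell}e^{H_D(m')-H_D(m)}$.

For the upper bound, expand $e_iA(0,n)\mathbf 1_C$ according to the classes visited and their entrance times. There are at most $Kn^{|S|}$ terms. By the row sum bound and the boundedness of the increments of $H$, each term is at most $e^{L_{i,C}(0,n)+K\ell}$.

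For the lower bound, take an optimal chain and optimal times. Replace $a_r$ by $\min\{a_r+r\ell,\ n-(k-r)\ell\}$. This changes the sum by at most $K\ell$ and makes consecutive times at least $\ell$ apart.

Suppose that $C_{r-1}$ carries mass $z$ at time $a_{r-1}$; for $r=1$ use the unit mass at $i$. After $\ell$ further steps the weight vector dominates $\epsilon^\ell z\,\eta_{C_r}(a_{r-1}+\ell)$. Since $H_{C_r}$ is nonincreasing, the mass of $C_r$ at time $a_r$ is at least
$$\epsilon^\ell z\,e^{H_{C_r}(a_r)-H_{C_r}(a_{r-1})}.$$
Induction on $r$ finishes the proof. $\square$

Take $\ell$ to be a small multiple of $n$, and apply Azuma's inequality to the martingales of Lemma 3.1(ii). For each $\varepsilon>0$ we obtain, with overwhelming probability,
$$\big|\log\big(e_iA(0,n)\mathbf 1_C\big)-n\lambda(i,C)\big|\le\varepsilon n.\tag{3.2}$$
Here $\lambda(i,C)$ is the largest exponent among the classes $D\preceq C$ accessible from $i$. By stationarity, this estimate and Lemma 3.2 apply to any interval of length $n$.

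**Lemma 3.3.** *Let $C\in\mathcal T$. There is a random probability vector $Y_C$, whose support is the set of states accessible from $C$, with the following property. If $C$ is the only leading class accessible from the support of a probability vector $x$, then with overwhelming probability*
$$\big|[xA(-n,0)]-Y_C\big|\le Ke^{-cn}.$$

*Proof.* Extend $\eta_C$ by zero and put $y_m=e^{H_C(-m)}\eta_C(-m)A(-m,0)$. The restriction of $y_m$ to $C$ is $\eta_C(0)$. Moreover
$$y_{m+1}-y_m=e^{H_C(-m-1)}v_mA(-m,0),$$
where $v_m$ is the part of $\eta_C(-m-1)G_{-m}$ outside $C$.

We have $|v_m|\le1$, and no leading class is accessible from the support of $v_m$. By (3.2) and Azuma's inequality, $|y_{m+1}-y_m|\le e^{-cm}$ outside an event of probability $Ke^{-cm}$. Thus $y_m$ increases to a finite limit $y_\infty$, and $|y_\infty-y_m|\le Ke^{-cm}$ outside an event of probability $Ke^{-cm}$. Set $Y_C=[y_\infty]$. Its support is as stated because the word occurs almost surely.

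Now let $m=\lfloor n/2\rfloor$ and $v=xA(-n,-m)$, and consider a state $j\notin C$. The following bounds come from (3.2) and hold with overwhelming probability. If $j$ is not accessible from $C$, then $v(j)\le e^{(\lambda^*-c)(n-m)}$. If it is accessible from $C$, then $|e_jA(-m,0)|\le e^{(\lambda^*-c)m}$. In either case the other factor has exponential rate at most $\lambda^*+\varepsilon$. On the other hand,
$$|(v\mathbf 1_C)A(-m,0)|\ge e^{(\lambda^*-\varepsilon)n},$$
where $v\mathbf 1_C$ here denotes the restriction of $v$ to $C$. For small $\varepsilon$, the states outside $C$ therefore contribute an exponentially small fraction of $vA(-m,0)$.

By Lemma 3.1(i), the restriction of $v$ to $C$ agrees with a multiple of $\eta_C(-m)$ up to entrywise factors $1+O(e^{-cn})$. Multiplication by a nonnegative matrix preserves this relation. Hence $|[xA(-n,0)]-[y_m]|\le Ke^{-cn}$. $\square$

**Lemma 3.4.** *Almost surely, the maximum of $\Theta_C$ over leading classes is attained at exactly one class, and this class belongs to $\mathcal T$. Each member of $\mathcal T$ attains it with positive probability.*

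*Proof.* Let $C\prec D$ be leading. Stop an optimal path for $\Theta_C$ at time $1-s$ and spend the remaining time in $D$. This shows that
$$\Theta_D-\Theta_C\ge\sigma_D\big(B_D(1)-B_D(1-s)\big)-\sum_{C'\preceq C}\sigma_{C'}\operatorname{osc}_{[1-s,1]}B_{C'}.$$
By scaling, the right side is positive with a probability that is positive and independent of $s$. By Blumenthal's zero–one law for the reversed motions, it is almost surely positive for infinitely many $s\in\{1/2,1/3,\dots\}$. So $\Theta_D>\Theta_C$ almost surely.

Next let $C\in\mathcal T$. Write $B_C(s)=b(s)+sZ$, with $b$ a Brownian bridge and $Z$ an independent standard normal variable, and condition on everything except $Z$. For $D\ne C$, the variable $\Theta_D$ does not depend on $Z$.

As a function of $Z$, the variable $\Theta_C$ is convex and nondecreasing. It tends to $+\infty$ as $Z\to+\infty$, so $C$ attains the maximum with positive probability. As $Z\to-\infty$ it tends to the maximum of $\Theta_D$ over leading $D\prec C$, an empty maximum being $-\infty$. It is strictly increasing wherever it exceeds this limit, which happens almost surely by the first paragraph. Ties therefore have probability zero. $\square$

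*Proof of Theorem 3.1.* Part (a) follows from Lemma 3.3 and the Borel–Cantelli lemma. Part (c) follows from Lemma 3.3 with $x=\nu$, since $W(n)$ has the law of $[\nu A(-n,0)]$.

For (b), put $k=\lfloor n^{3/4}\rfloor$, $m=n-k$ and $v=\nu A(0,m)$. Let $\tilde\Theta_C$ be defined by (3.1), with $\tilde B_C$ in place of $\sigma_CB_C$. We claim that, jointly over all classes $D$ and in $[-\infty,\infty)$,
$$\frac{\log v(D)-\lambda^*m}{\sqrt m}\ \Longrightarrow\ \max_{C\preceq D,\ C\text{ leading}}\tilde\Theta_C.\tag{3.3}$$

To see this, apply Lemma 3.2 with $\ell=\lceil\log^2m\rceil$. By Skorokhod representation, we may take the convergence in Lemma 3.1(iii) to be uniform. After rescaling, a path which spends a fraction $s$ of its time in non-leading classes is penalized by at least $cs\sqrt m$. If no leading class precedes or equals $D$, the limit is therefore $-\infty$. Otherwise $s\to0$ along optimal paths, and paths with $s=0$ are allowed. Continuity of the limiting motions gives (3.3).

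Let $B_0$ be an independent standard Brownian motion. Adding $\lambda^*B_0$ to each leading $\tilde B_C$ produces independent motions with variances $\sigma_C^2$. It also shifts every $\tilde\Theta_C$ by the same amount. Lemma 3.4 therefore applies to $(\tilde\Theta_C)$. If $C_m$ denotes the member of $\mathcal T$ with the largest $v$-mass, then $\mathbb P[C_m=C]\to p_C$.

We now show that each state $j\notin C_m$ contributes a negligible fraction of $vA(m,n)$. Lemmas 3.1 and 3.2 give
$$\log|e_jA(m,n)|=\lambda^*k+O_{\mathbb P}(\sqrt k)\tag{3.4}$$
for every $j$ from which a leading class is accessible. This includes the states of $C_m$. There are two cases for $j\notin C_m$.

- *A leading class is accessible from $j$.* Since $C_m$ is terminal, $j$ is not accessible from $C_m$. By (3.3) and Lemma 3.4, $k^{-1/2}\log(v(C_m)/v(j))\to\infty$ in probability. This dominates the error in (3.4).
- *No leading class is accessible from $j$.* By (3.2), $|e_jA(m,n)|\le e^{(\lambda^*-c)k}$ with probability tending to one. By (3.3), $\log^+(v(j)/v(C_m))=O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(k)$.

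Thus $W(n)$ is within $o_{\mathbb P}(1)$ of a convex combination of the vectors $[e_iA(m,n)]$, $i\in C_m$. For each fixed $C\in\mathcal T$, Lemma 3.3 shows that the vectors with $i\in C$ are asymptotically equal and converge in law to $Y_C$. They are independent of $C_m$. This proves the convergence of $W(n)$.

The limit is stationary because the chain $W(n)$ is Feller on the simplex. The statements for $W_t$ follow by conditioning on $n_t$. $\square$

### 3.3. Example: Two-state death process

For the process of Section 1.2,
$$\Lambda\lambda_{\{1\}}=N_1\log(1-1/N_1),\qquad\Lambda\lambda_{\{2\}}=\delta N_2\log(1-1/N_2).$$
Let $\nu(2)>0$. By Theorem 3.1, the normalized weight of state 1 converges to a law on $(0,1)$ exactly when
$$\delta<\frac{N_1\log(1-1/N_1)}{N_2\log(1-1/N_2)}.\tag{3.5}$$
Otherwise it tends to 1 in probability. For two states this threshold can also be read from the theory of random affine recursions [15].

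Condition (1.1) implies (3.5), because it gives
$$-\delta N_2\log(1-1/N_2)<\frac{\delta N_2}{N_2-1}\le1<-N_1\log(1-1/N_1).$$
The distance used in [11] is $d(x,y)=\min\{1,|(1-x)^{-1}-(1-y)^{-1}|\}$. It is bounded and induces the usual topology on $(0,1)$. Weak convergence on $(0,1)$ is thus equivalent to Wasserstein-$d$ convergence, and Theorem 3.1 contains Theorem 4.1 of [11].

## 4. Accuracy uniformly in time

### 4.1. Assumptions and error bounds

We return to countable $S$ and general regions. From now on, constants depend only on the process, the partition, $\nu$ and the quantities in the assumptions below. Put
$$m_t(x)=\inf_{y\in S(x)}P_t1(y),\qquad\kappa=\sup_x\sum_{y\notin S(x)}q(x,y).$$
A union of regions is *upstream* if it cannot be entered from outside.

- **(A1)** $\kappa<\infty$. There is a function $V\ge1$ with $q(x)\le KV(x)^2$, and with $V(y)\le KV(x)$ whenever $q(x,y)>0$. For some $p\ge8$ and $\kappa'>\kappa$, the function $g=V^p$ satisfies $\nu g<\infty$ and $Qg\le-\kappa'g+K$.
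- **(A2)** $P_t1\le KVm_t$ for all $t$.
- **(A3)** $U$ is an upstream set with $\nu(U)>0$. If $U\ne S$, there are $\theta_1<\theta_2$ and a function $h$ such that $Qg\le-\theta_2g$ on $S\setminus U$, and
$$\mathbf 1_U\le h\le K\mathbf 1_U,\qquad Qh\ge-\theta_1h,\qquad\sum_yq(x,y)(h(y)-h(x))^2\le K.$$
- **(A4)** There is a probability distribution $u$ such that $|P_t(f-uf)|\le K\rho(t)Vm_t$ on $U$, for all $|f|\le1$. Here either $\rho(t)=e^{-ct}$ or $\rho(t)=(1+t)^{-1}$.

Assumption (A2) compares survival probabilities only within a region. Assumption (A3) says that mass outside $U$ decays faster than mass inside it. Convergence to $u$ is required only from $U$, so other starting points may have other LCDs.

**Theorem 4.1.** *Assume (A1) and (A2). There are $K$ and $N_0$ such that every regional sampler of order $N\ge N_0$ satisfies, for all $|f|\le1$,*
$$\mathbb E(W_tf-\pi_tf)^2\le K(1+t)/N.\tag{4.1}$$
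*If (A3) and (A4) also hold, then $|\pi_t-u|\le K\rho(t)$ and*
$$\sup_{t\ge0}\mathbb E(W_tf-\pi_tf)^2\le\frac KN,\qquad\sup_{t\ge0}|\mathbb EW_tf-\pi_tf|\le\frac KN\int_0^N\rho(r)\,dr.\tag{4.2}$$

The bias is therefore $O(1/N)$ when $\rho$ is exponential, and $O((\log N)/N)$ otherwise.

### 4.2. Proof of the error bounds

We interpolate between $W_t$ and $\pi_t$ along the conditioned semigroup, as is usual for Feynman–Kac particle systems [16]. The first estimate of Lemma 4.2 adapts the Lyapunov calculation in [5]. The feature specific to regional resampling is that no region loses more than half its weight in one event. With (A2), this controls the random denominators even when the regional weights have very different orders of magnitude.

Since $\kappa<\infty$, resampling occurs at a bounded rate and the sampler does not explode. Let $\mathcal L$ be its generator. By (R1), $\mathcal L(wf)=wQf$. Let $\Gamma(f)$ be the sum, over all particles and their possible jumps, of the jump rate times $\mathbb E(w'f-wf)^2$. Here $w'=\tilde w$ for a jump within a region. By (R2) and (R3),
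$$\begin{aligned}\Gamma(f)\le\frac1N\sum_{x,y}w(x)q(x,y)\Big\{&w(S(x))(f(y)-f(x))^2\\&+2\,\mathbf 1_{\{y\notin S(x)\}}\sum_{z\in S(x)\cup S(y)}w(z)\big(f(z)^2+f(y)^2\big)\Big\}.\end{aligned}\tag{4.3}$$

Call a function $\phi\ge0$ *admissible* if it is constant on regions and $\phi(y)\le K\phi(x)$ whenever $q(x,y)>0$.

**Lemma 4.1.** *The functions $m_r$ are admissible, uniformly in $r$. If $\phi$ is admissible and $|f|\le KV\phi$, then*
$$\Gamma(f)\le KN^{-1}\,w(\phi)\,w(\phi V^4).$$

*Proof.* For each ordered pair of regions joined by a transition, fix one such transition $x_0\to y_0$. By (A2),
$$KV(x_0)m_r(x_0)\ge P_r1(x_0)\ge P_{r+1}1(x_0)\ge P_1(x_0,y_0)m_r(y_0).$$
There are finitely many pairs, so $m_r$ is admissible.

For the first term of (4.3), use $(f(y)-f(x))^2\le KV(x)^2\phi(x)^2$, together with $q\le KV^2$ and $w(S(x))\phi(x)\le w(\phi)$. In the second term the rates sum to at most $\kappa$, and for $z\in S(x)\cup S(y)$,
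$$f(z)^2+f(y)^2\le K\phi(x)\phi(z)\big(V(x)^2+V(z)^2\big).$$
Summing gives the bound. $\square$

**Lemma 4.2.** *Let $A$ be upstream with $\nu(A)>0$, and put $\Xi_A(w)=w(g\mathbf 1_A)/w(A)$. For $N\ge N_0$,*
$$\sup_t\mathbb E\,\Xi_A(w_t)\le K.$$
*Under (A3), also $\sup_t\mathbb E[w_t(S\setminus U)/w_t(U)]\le K$.*

*Proof.* Only jumps starting in $A$ affect $\Xi_A$, and resampling does not alter its denominator. A jump from $x$ to $y\in A$ changes $\Xi_A$ in mean by $a(g(y)-g(x))/w(A)$. A jump out of $A$ changes it in mean by
$$\frac{a(\Xi_A-g(x))}{w(A)-a}\le\frac a{w(A)}\Big(\frac N{N-1}\Xi_A-g(x)\Big).$$
Summing over jumps and using (A1),
$$\mathcal L\Xi_A\le-\Big(\kappa'-\frac{N\kappa}{N-1}\Big)\Xi_A+K.\tag{4.4}$$

For the second claim, assume that $U\ne S$ and put $R=w(g\mathbf 1_{S\setminus U})/wh$. By (4.3) and (A3), $\Gamma(h)\le Kw(U)^2/N$. Also $w'h\ge w(U)/2$. With $\Delta=w'-w$, the identity
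$$\frac1{w'h}=\frac1{wh}-\frac{\Delta h}{(wh)^2}+\frac{(\Delta h)^2}{(wh)^2\,w'h}$$
then gives $\mathcal L(1/wh)\le(\theta_1+K/N)/wh$.

Jumps starting outside $U$ leave $wh$ unchanged and contribute at most $-\theta_2R$ to $\mathcal LR$. After a jump from $x\in U$ to $y$, the numerator and denominator of $R$ are independent, since they involve disjoint sets of regions. The mean of the numerator increases by $ag(y)\mathbf 1_{S\setminus U}(y)$, and $g(y)\le Kg(x)$. Hence
$$\mathcal LR\le-(\theta_2-\theta_1-K/N)R+K\Xi_U.\tag{4.5}$$

By (R4), the initial means of $\Xi_A$ and $R$ are bounded. For large $N$, the coefficients in brackets in (4.4) and (4.5) exceed some $c>0$. Apply Dynkin's formula first to $e^{ct}\Xi_A$ and then to $e^{ct}R$, using localization and Fatou's lemma. Both means remain bounded. Finally, $w(S\setminus U)/w(U)\le KR$. $\square$

*Proof of Theorem 4.1.* We first assume all four conditions. Put $\bar f=f-uf$ and $b_r=\rho(r)\mathbf 1_U+\mathbf 1_{S\setminus U}$.

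*Step 1: moment bounds.* If $U\ne S$, assumption (A3) gives $P_rh\ge e^{-\theta_1r}h$, and $P_rg\le e^{-\theta_2r}g$ outside $U$. So $m_r\ge ce^{-\theta_1r}$ on $U$ and $m_r\le Ke^{-\theta_2r}$ outside $U$. Decreasing the rate in $\rho$ if it is exponential, we may suppose that
$$m_r(y)\le K\rho(r)^8m_r(x)\qquad(x\in U,\ y\in S\setminus U).\tag{4.6}$$
In particular $b_rm_r$ is admissible, uniformly in $r$. By (A2) and (A4), $|P_r\bar f|\le KVb_rm_r$.

Given $r$ and $w$, define a probability measure $\xi$ and two numbers by
$$\xi(x)=\frac{w(x)m_r(x)}{wm_r},\qquad M=\xi g\ge1,\qquad B=(\xi b_r^8)^{1/8}.$$
Let $A_l$ be the smallest upstream set containing $S_l$. By admissibility, the values of $m_r$ on $A_l$ are at least $c$ times its value on $S_l$. Thus $M\le K\sum_l\Xi_{A_l}(w)$. We omit the terms with $\nu(A_l)=0$, since those sets never receive weight. By (4.6),
$$B^8\le K\rho(r)^8\big(1+w(S\setminus U)/w(U)\big).$$
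Lemma 4.2 now shows that, for $w=w_s$ and uniformly in $r$ and $s$,
$$\mathbb EM\le K,\qquad\mathbb EB^8\le K\rho(r)^8.\tag{4.7}$$
The same bounds hold for the deterministic measure $w=\nu$.

*Step 2: local errors.* Put
$$z=P_r1,\qquad F_r(w)=\frac{wP_r\bar f}{wz},\qquad\psi=P_r\bar f-F_r(w)z.$$
Then $|F_r|\le2$ and $w\psi=0$. By Hölder's inequality, $|F_r(w)|\le K\xi(b_rV)\le KBM^{1/8}$. Apply Lemma 4.1 to $z$ with $\phi=m_r$, and to $P_r\bar f$ with $\phi=b_rm_r$. This gives
$$\Gamma(z)\le\frac KN(wm_r)^2M^{1/2},\qquad\Gamma(\psi)\le\frac KN(wm_r)^2B^2M^{3/4}.\tag{4.8}$$

At a jump, with $\Delta=w'-w$,
$$F_r(w')-F_r(w)=\frac{\Delta\psi}{w'z}=\frac{\Delta\psi}{wz}-\frac{(\Delta\psi)(\Delta z)}{(wz)(w'z)}.\tag{4.9}$$
We have $wz\ge wm_r$. Each region keeps at least half its weight, so also $w'z\ge w'm_r\ge wm_r/2$.

Summed against the jump rates, the first term on the right of (4.9) has mean $wQ\psi/wz$. By the backward equation, this is $\partial_rF_r(w)$. It therefore cancels the time derivative in the process
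$$\Phi_s=F_{t-s}(w_s),\qquad0\le s\le t.$$
Let $D_s$ be the drift of $\Phi$, and let $J_s$ be the sum of its mean squared jumps weighted by their rates. By (4.8), (4.9) and the Cauchy–Schwarz inequality, with $r=t-s$,
$$|D_s|\le\frac KNBM^{5/8},\qquad J_s+|\Phi_sD_s|\le\frac KNB^2M^{3/4}.$$
Hölder's inequality and (4.7) yield
$$\mathbb E|D_s|\le\frac{K\rho(r)}N,\qquad\mathbb E\big[J_s+|\Phi_sD_s|\big]\le\frac{K\rho(r)^2}N,\qquad\mathbb E\Phi_s^2\le K\rho(r)^2.\tag{4.10}$$

*Step 3: integration.* Let $\vartheta=F_t(\nu)=\pi_tf-uf$. The bounds for $w=\nu$ give $|\vartheta|\le K\rho(t)$, which is the claim about $\pi_t$. Note that $\Phi_t-\vartheta=W_tf-\pi_tf$.

The drift of $(\Phi_s-\vartheta)^2$ is $2(\Phi_s-\vartheta)D_s+J_s$. Since $\Phi$ is bounded and the drifts are integrable, Dynkin's formula applies. Using (4.10) and $\rho(t)\le\rho(t-s)$, we get for $0\le s_0\le t$
$$\begin{aligned}|\mathbb E\Phi_t-\vartheta|&\le|\mathbb E\Phi_{s_0}-\vartheta|+\frac KN\int_0^{t-s_0}\rho(r)\,dr,\\\mathbb E(\Phi_t-\vartheta)^2&\le\mathbb E(\Phi_{s_0}-\vartheta)^2+\frac KN\int_0^{t-s_0}\rho(r)^2\,dr.\end{aligned}\tag{4.11}$$

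If $t>N$, take $s_0=t-N$. Then $\mathbb E(\Phi_{s_0}-\vartheta)^2\le K\rho(N)^2\le K/N^2$.

If $t\le N$, take $s_0=0$ and use (4.9) with $r=t$, $w=\nu$ and $w'=w_0$. By (R4), $\mathbb E\Delta=0$ and $w_0z\ge\nu m_t$. Also by (R4), the second moments of $\Delta z$ and $\Delta\psi$ obey the bounds (4.8). Both initial terms in (4.11) are therefore at most $K/N$.

Since $\rho^2$ is integrable, (4.2) follows. To prove (4.1), repeat the argument with $U=S$, $\rho\equiv1$, $\bar f=f$ and $s_0=0$. This uses only (A1) and (A2). $\square$

### 4.3. Example: Transient immunity process

This epidemic model from [10, 11] has states $(i,r)\in\mathbb N_0^2$ and is absorbed at $(0,0)$. From $(i,r)$ it jumps to $(i+1,r)$ at rate $\beta i$, to $(i-1,r+1)$ at rate $\gamma i$, and to $(i,r-1)$ at rate $\delta r$. It has infinitely many communicating classes. We use the regions $S_1=\{(0,r):r\ge1\}$ and $S_2=\{(i,r):i\ge1\}$, and start from $(1,0)$.

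**Proposition 4.1.** *Let $\beta,\delta>0$ and $\theta=\gamma-\beta>0$. Then (A1)–(A4), and hence (4.2), hold. The function $\rho$ is exponential if $\delta\ne\theta$, and is $(1+t)^{-1}$ if $\delta=\theta$.*

*Proof.* We have $\kappa=\max\{\gamma,\delta\}$. Let $v(i,r)=ki+r$ with $k>\gamma/\theta$, so that $Qv\le-c_0v$ for some $c_0>0$. The jumps of $v$ are bounded and the rates are at most $Kv$. Hence
$$Qv^{2p}\le-2pc_0v^{2p}+K_pv^{2p-1}.$$
So (A1) holds with $V=v^2$ and $p$ large.

Write $X(t)=(I_t,R_t)$ and $Z_t=I_t+R_t$. The process is a two-type branching process. Starting from $(1,0)$, we have $\mathbb EI_t=e^{-\theta t}$ and
$$\begin{aligned}M_1(t)&:=\mathbb EZ_t=e^{-\theta t}+\gamma\int_0^te^{-\theta s-\delta(t-s)}\,ds,\\M_2(t)&:=\mathbb EZ_t(Z_t-1)=2\beta\int_0^te^{-\theta(t-s)}M_1(s)^2\,ds.\end{aligned}$$
Thus $M_1(t)$ is of order $e^{-\delta t}$, $(1+t)e^{-\theta t}$ or $e^{-\theta t}$, according as $\delta<\theta$, $\delta=\theta$ or $\delta>\theta$. In the first case $M_2(t)\le Ke^{-(\delta+c)t}$, and in the other two $M_2(t)\le Ke^{-\theta t}$.

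The survival probability from $(1,0)$ lies between $M_1^2/(M_1+M_2)$ and $M_1$. Consequently $m_t$ is comparable to $M_1(t)$ on $S_2$. On $S_1$ it equals $e^{-\delta t}$. The bound $P_t1(i,r)\le iM_1(t)+re^{-\delta t}$ now gives (A2).

Suppose that $\delta\le\theta$. Take $U=S$ and $u=e_{(0,1)}$. Every state of $S$ other than $(0,1)$ has $i\ge1$ or $i+r\ge2$. Hence
$$|P_t(f-uf)(i,r)|\le2\big(ie^{-\theta t}+iM_2(t)+(iM_1(t)+re^{-\delta t})^2\big).$$
This gives (A4) with the stated $\rho$.

Suppose that $\delta>\theta$. Take $U=S_2$ and $h(i,r)=(1-a^i)/(1-a)$, where $a\in(0,1)$ is chosen so that $\theta_1:=\gamma-\beta a<\delta$. Then $Qh=-\theta_1ia^{i-1}\ge-\theta_1h$. The sum of squared increments in (A3) is at most $(\beta+\gamma)ia^{2i-2}$, which is bounded. On $S_1$ we have $g=r^{2p}$ and $Qg\le-\delta g$. So (A3) holds with $\theta_2=\delta$.

It remains to check (A4) in this case. Decompose the process started from $(i,r)$ into $i+r$ independent families. If at most one family survives to time $t$, then $f(X(t))$ is the sum of the values of $f$ on the families. If $j\ge2$ families survive, the difference is at most $j+1\le2j(j-1)$. Each family survives with probability at most $Ke^{-\theta t}$. For $|f|\le1$ it follows that
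$$|P_tf(i,r)-iP_tf(1,0)|\le re^{-\delta t}+K(i+r)^2e^{-2\theta t}\le K(i+r)^2e^{-(\theta+c)t}.\tag{4.12}$$

Put $\mu_t=e^{\theta t}e_{(1,0)}P_t$. Average (4.12) over the law of $X(s)$, using $\mathbb EI_s=e^{-\theta s}$ and $\mathbb EZ_s^2\le Ke^{-\theta s}$. This gives $|\mu_{t+s}-\mu_t|\le Ke^{-ct}$ for all $s$. So $\mu_t$ converges exponentially fast to a measure $\mu_\infty$, which is nonzero because $|\mu_t|\ge c$. With $u=[\mu_\infty]$, applying (4.12) to $f-uf$ gives (A4). $\square$

The estimator of the decay parameter used in [11] is $\hat\alpha_t=\delta W_t(0,1)$. The hazard rate of absorption is $\delta\pi_t(0,1)$. It converges, and the order of $M_1$ identifies its limit as $\alpha=\min\{\delta,\theta\}$. For the samplers of Definition 2.1 we obtain
$$\mathbb E(\hat\alpha_t-\alpha)^2\le K\big(N^{-1}+\rho(t)^2\big).$$
This includes the critical value $\delta=\gamma-\beta$, near which the simulations in [11] were least accurate.

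## 5. Finite state spaces

### 5.1. A necessary and sufficient condition

Let $S$ be finite, with every state accessible from the support of $\nu$. For each class $C$, let $-\alpha_C<0$ be the Perron eigenvalue of the block of $Q$ on $C$. Let $h_C$ be a corresponding positive right eigenvector, extended by zero. Call $C$ *critical* if $\alpha_C=\alpha:=\min_D\alpha_D$. Unlike the leading classes, the critical classes do not depend on the allocation of particles.

**Theorem 5.1.** *Suppose that each region lies within a communicating class. Then (4.1) holds, and there is the following dichotomy.*

*(a) If there is exactly one terminal critical class, then (4.2) holds with $\rho(t)=(1+t)^{-1}$ for every regional sampler of order $N\ge N_0$. If there is only one critical class, $\rho$ can be taken to be exponential.*

*(b) Otherwise, take single states as regions. There are positive integers $a_i$ and a class $D$ such that, for every $N\ge2$, the sampler with $N_i=a_iN$ satisfies*
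$$\lim_{t\to\infty}\mathbb EW_t(D)=0<\lim_{t\to\infty}\pi_t(D).$$

The first lemma collects classical Perron–Frobenius facts (compare [6, 18]). We include the short proof.

**Lemma 5.1.** *Let $x$ be a probability vector from whose support a critical class is accessible. Then $[xP_t]$ converges at rate $O(1/t)$ to a probability vector $u$ with $uQ=-\alpha u$. The rate is exponential if there is only one critical class. Every such eigenvector charges a terminal critical class, and it is unique if there is only one terminal critical class.*

*Proof.* Every eigenvalue of $Q$ other than $-\alpha$ has real part less than $-\alpha$. So $e^{\alpha t}xP_t$ is a vector polynomial in $t$ plus an exponentially small term. The polynomial is nonzero, since $e^{\alpha t}xP_th_C$ is nondecreasing for critical $C$ and is positive for some such $C$. Its leading coefficient is a nonnegative left eigenvector for $-\alpha$. If there is only one critical class, $-\alpha$ is a simple eigenvalue and the polynomial is constant. This proves the convergence statements.

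Now let $u\ge0$ satisfy $uQ=-\alpha u$. Its support is closed under transitions. For each critical class $C$,
$$0=u(Q+\alpha)h_C=\sum_{i\notin C}u(i)\,Qh_C(i),$$
and the terms are nonnegative. So $u$ vanishes at every state outside $C$ from which $C$ is accessible.

Thus $u$ is carried by the terminal critical classes and the set $S'$ of states from which no critical class is accessible. On each terminal critical class it is a multiple of the left Perron vector. These multiples determine $u$ on $S'$, because $Q+\alpha$ is invertible there. Both remaining claims follow. $\square$

**Lemma 5.2.** *In the setting of Section 3, there are constants depending only on $Q$ such that*
$$\frac{c}{\max_{i\in C}N_i}\le-\alpha_C-\Lambda\lambda_C\le\frac{K}{\min_{i\in C}N_i}.$$

*Proof.* Write $\eta=\eta_C(0)$, $h=h_C$ and
$$z_{ij}=\frac{\eta(i)(h(j)-h(i))}{N_i\,\eta h}\in[-\tfrac12,K].$$
By stationarity, $\lambda_C=\mathbb E\log(\eta G_1h/\eta h)$. Also $\sum_{i\in C}\sum_jN_iq(i,j)z_{ij}=-\alpha_C$. Hence
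$$-\alpha_C-\Lambda\lambda_C=\mathbb E\sum_{i\in C}\sum_jN_iq(i,j)\big(z_{ij}-\log(1+z_{ij})\big).$$
On $[-\frac12,K]$, the function $z-\log(1+z)$ is comparable to $z^2$. For each $i\in C$ we have $\sum_jq(i,j)(h(j)-h(i))^2>0$, because $Qh(i)=-\alpha_Ch(i)\ne0$. The right side is therefore comparable to $\mathbb E\sum_{i\in C}\eta(i)^2/N_i$, which gives both bounds. $\square$

*Proof of Theorem 5.1.* Assumption (A1) holds for any $V\ge1$ on a finite set. If $x$ and $y$ communicate, then $P_t1(x)\ge P_1(x,y)P_t1(y)$. This gives (A2), and hence (4.1).

(a) Let $D$ be the terminal critical class, and let $U$ be the set of states from which $D$ is accessible. Then $U$ is upstream and contains every critical class.

The function $P_1h_D$ is positive exactly on $U$. It satisfies $QP_1h_D\ge-\alpha P_1h_D$, because $Qh_D\ge-\alpha h_D$. Take $h$ to be a large multiple of it, and $\theta_1=\alpha$. Choose $\theta_2>\alpha$ smaller than $\alpha_C$ for every class $C$ outside $U$. Let $g=1$ on $U$, and let $g$ be a large multiple of $\int_0^\infty e^{\theta_2t}P_t1\,dt$ outside $U$. With $V=g^{1/8}$, assumption (A3) holds. Lemma 5.1 and (A2) give (A4), so Theorem 4.1 applies.

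(b) By Lemma 5.1, the $\nu$-LCD charges some terminal critical class $D$. Let $D'$ be another terminal critical class. Put $a_i=a$ on $D'$ and $a_i=1$ elsewhere. By Lemma 5.2,
$$\Lambda\lambda_{D'}\ge-\alpha-\frac K{aN},\qquad\Lambda\lambda_C\le-\alpha-\frac cN\quad(C\ne D').$$
For $a>K/c$, the class $D'$ is the only leading class, whatever the value of $N$. Since $D$ is not accessible from $D'$, Theorem 3.1 gives $\mathbb EW_t(D)\to0$. $\square$

### 5.2. Example: Pure death process

The classes of a finite pure death process are totally ordered, so there is exactly one terminal critical class. With single states as regions, (4.2) therefore holds for all positive death rates, even if the smallest rate is repeated.

The orders in (4.2) are attained by the two-state process. Let $\delta<1$ and $N_1=N_2=N$, and let $Y$ have the limiting law of the normalized weight of state 1. By (4.2), $\mathbb EY-\delta$ and $\mathbb E(Y-\delta)^2$ are $O(1/N)$.

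The total weight is multiplied by $1-W_t(1)/N$ at rate $N$. By (3.2) and bounded convergence, its mean logarithm grows at rate $\Lambda\lambda_{\{2\}}$. Hence $\mathbb E\log(1-Y/N)=\delta\log(1-1/N)$. Expanding the logarithms gives
$$\mathbb EY=\delta+\frac{\delta(1-\delta)}{2N}+O(N^{-2}).$$
This quantifies the closeness of the mean to $\delta$ observed in [11].

Next, the normalized weight $y$ jumps by $-y(1-y)/(N-y)$ at rate $N$, and by $(1-y)/N$ at rate $\delta N$. Stationarity applied to $(y-\delta)^2$ gives
$$2\,\mathbb E\big[(1-Y)(Y-\delta)^2\big]=\frac{\delta(1+\delta)(1-\delta)^2}N+o(N^{-1}).$$
So both the bias and the mean square error are of exact order $1/N$.

The condition on the regions in Theorem 5.1 cannot simply be dropped. Consider the five-state example of [11], with death rates $(3,2,3,1,3)$ and regions $\{1,2\}$ and $\{3,4,5\}$. In the refilling sampler, the positions of the particles in the second region form a finite Markov chain. The configuration with all particles at 3 is absorbing and is accessible from every other configuration. Thus $W_t(4)=0$ eventually, whereas the LCD from state 5 gives mass $2/9$ to state 4.

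### 5.3. Example: Competing branches

Equal allocations do not prevent the failure in Theorem 5.1(b). Give rate one to each of the transitions
$$2\to1,\quad1\to0,\quad3\to4,\quad4\to3,\quad3\to0,\quad4\to0,$$
and let $\nu=(e_2+e_3)/2$. Then $\pi_t(1)=t/(t+2)$, so the LCD is $e_1$.

Put $N$ particles at each state. The classes $\{1\}$ and $\{2\}$ both have $\Lambda\lambda=N\log(1-1/N)$. With $\eta=\eta_{\{3,4\}}(0)$,
$$\Lambda\lambda_{\{3,4\}}=N\,\mathbb E\log\Big(1-\frac1N+\frac{\eta(3)\eta(4)}{N^2}\Big)>N\log\Big(1-\frac1N\Big).$$
By Theorem 3.1, $W_t(\{3,4\})\to1$ in probability for every $N\ge2$. The limit of the sampler and the LCD have disjoint supports.

Finally, the horizon $t=o(N)$ given by (4.1) is sharp. Take two states, each absorbed at rate one, with no other transitions. Let $\nu$ be uniform and put $N$ particles at each state. Then $\pi_t=\nu$ for all $t$. However, $\log(W_t(1)/W_t(2))$ is $\log(1-1/N)$ times the difference of two independent Poisson variables of mean $Nt$. At time $t=\tau N$, it converges in law as $N\to\infty$ to a centred normal variable of variance $2\tau$.

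## 6. Conclusion

With single states as regions, regional resampling converges in law for every finite absorbing process. Its limit is governed by the Lyapunov exponents of the classes, which depend on the allocation of particles. When there is one terminal critical class, this dependence is harmless and the mean square error is $O(1/N)$ at all times. When there are several, the sampler is accurate up to times $o(N)$ but may later select the wrong branch. The uniform bound extends to general regions and countable state spaces under (A1)–(A4).

Three questions remain open here. We have proved convergence in law at fixed $N$ only when the regions are single states. Our error bounds require resampling at every exit from a region, so they do not cover the sparser resampling times also proposed in [11]. We also do not know whether the logarithm in the bias bound is needed when $\rho(t)=(1+t)^{-1}$.

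## References

[1] Aoun, R. and Sert, C. Stationary probability measures on projective spaces for block-Lyapunov dominated systems, arXiv:2202.08014; and Stationary probability measures on projective spaces 2: the critical case, arXiv:2305.02879.

[2] Aristoff, D. An ergodic theorem for the weighted ensemble method. arXiv:1906.00856.

[3] Benaïm, M., Berah, T. and Germain, P. (2026). Selection principles for quasi-stationary distributions and reinforcement processes. arXiv:2606.25857.

[4] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edn. Wiley, New York.

[5] Champagnat, N. and Villemonais, D. Convergence of the Fleming–Viot process toward the minimal quasi-stationary distribution. arXiv:1810.06849.

[6] Champagnat, N. and Villemonais, D. Quasi-stationary distributions in reducible state spaces. arXiv:2201.10151.

[7] Cloez, B. and Corujo, J. Uniform in time propagation of chaos for a Moran model. arXiv:2107.10794.

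[8] Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[9] Glynn, P. W. and Whitt, W. (1991). Departures from many queues in series. *Ann. Appl. Prob.* **1**, 546–572.

[10] Griffin, A. (2016). *Quasi-stationary distributions for epidemic models: simulation and characterisation*. PhD thesis, University of Warwick.

[11] Griffin, A., Jenkins, P. A., Roberts, G. O. and Spencer, S. E. F. (2016). Simulation from quasi-stationary distributions on reducible state spaces. arXiv:1612.01872.

[12] Hennion, H. (1997). Limit theorems for products of positive random matrices. *Ann. Prob.* **25**, 1545–1587.

[13] Huber, G. A. and Kim, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* **70**, 97–110.

[14] Kalenskiĭ, L. A. (1977). Limit theorems for products of independent triangular matrices. *Theory Prob. Appl.* **22**, 160–166.

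[15] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207–248.

[16] Rousset, M. (2006). On the control of an interacting particle estimation of Schrödinger ground states. *SIAM J. Math. Anal.* **38**, 824–844.

[17] Seneta, E. (1981). *Non-negative Matrices and Markov Chains*, 2nd edn. Springer, New York.

[18] van Doorn, E. A. and Pollett, P. K. (2008). Survival in a quasi-death process. *Linear Algebra Appl.* **429**, 776–791.
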